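# Which LLM Is Best Right Now? Optimal Tracking in Time-Increasing Bandits with a Random Head Start

Claude

*Autonomous unpublished manuscript*

## Abstract

When a service finetunes each model on the requests it answers, the best model to deploy keeps changing. Xia et al. (2024) model this as a time-increasing bandit, and their algorithm extrapolates each reward curve and detects its converging point. Their analysis needs a linear increase and a fixed gap between the best current model and the others. That gap can vanish when two curves cross. We ask what it costs to follow the currently best model with neither assumption.

We prove that the minimax regret against the currently best arm is $\Theta(\sqrt{KT})$ for $K$ arms, $T$ rounds and arbitrary nondecreasing curves. This is the stationary rate, with no logarithmic loss, although the curves may jump, cross repeatedly and depend on the training data. The algorithm gives each arm one random fictitious reward and then plays greedily on sample means. If the curves can fall by up to an unknown $\eta$, its regret is at most $17\sqrt{KT}+4\eta T$, and both terms are optimal in order. In contrast, decreasing curves force regret $\Omega(T^{2/3})$.

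## 1 Introduction

An organization that hosts several large language models (LLMs) must send each request to one of them. In the feedback loop of Xia et al. [1], the chosen model is scored and then finetuned on that request, so its quality grows with use.

There are two ways to judge such a system. *Policy regret* compares it with the model that would have been best had it received all the traffic. This regret is linear in the worst case, even for noiseless concave curves [4, 5]. The second criterion is the user's: was the request sent to the best model available at that moment? The gap and the pull-counting argument in the analysis of TI-UCB [1] compare models in this second way. They apply to curves that grow linearly and then stabilize, and only while the best model stays separated from the rest. This suggests a question.

> How well can an agent track the currently best model if it knows only that finetuning does not hurt?

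The difficulty is that past rewards give no upper bound on the present quality of a model, because its latest update may have improved it sharply. The usual remedy is to forget old data, which leads to rates of order $T^{2/3}$ [10]. That order is unavoidable when rewards increase with the clock [11].

When rewards increase with use, the agent has another tool: it chooses the point on each curve at which a model is left idle. We show that a single random number per model makes these points safe. Our contributions are as follows.

- We propose Head-Start Greedy (HS-Greedy), which uses no trend prediction, change detection or forgetting. Its regret against the currently best arm is $O(\sqrt{KT})$ on all nondecreasing curves, and it adapts to fluctuations (Theorem 1).
- We prove matching lower bounds, and we show that the same algorithm is optimal when policy regret must also be controlled (Theorems 2 and 3).
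- For concave curves, we prove that ordinary UCB already has a logarithmic gap-dependent guarantee (Theorem 4). Abrupt jumps make such a guarantee impossible.
- We prove that the direction of the trend changes the rate (Theorem 5).

| Means | Against the currently best arm | Policy regret |
|---|---|---|
| increase with use | $\Theta(\sqrt{KT})$ (this paper) | $\Theta(T)$ [4, 5] |
| decrease with use | $\Omega(T^{2/3})$ (this paper) | $\tilde\Theta(\sqrt{KT})$ [12] |
| increase with the clock | $\Omega(T^{2/3})$ [11] | the same quantity |

## 2 Related Work

### 2.1 Online Model Selection

Cella et al. [8] treat model selection as a rested bandit with parametric curves. For nondecreasing curves, Heidari et al. [3] show that the optimal policy plays a single arm. Metelli et al. [4], Fiandri et al. [5] and Song et al. [7] bound policy regret on concave curves by a growth-dependent term plus a term of order $T^{2/3}$, up to logarithms. Amichay and Mansour [6] obtain $\tilde\Theta(K^{3/5}T^{4/5})$ for linear curves. Closest to our question is TI-UCB [1], with a stated bound of $O(\log T/\Delta_{\min}^2)$ per arm against a greedy benchmark. Our main theorem needs no gap, concavity or convergence.

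### 2.2 Non-Stationary Bandits

Our criterion is the path-dependent dynamic regret of Cortes et al. [2]. They obtain logarithmic bounds under conditions that control the discrepancy between past and current means. A similar instantaneous regret is used for recovering bandits [9]. For general increasing curves, we know of no earlier gap-free bound below order $T^{2/3}$.

Several of our ingredients have precedents:

- Fictitious rewards appear in optimistic initialization [18] and perturbed-history exploration [15].
- An exponential perturbation drawn once is used by Kalai and Vempala [14].
- Bonuses of order $\sqrt T/n$ are studied by Simchi-Levi et al. [16].
- The running minimum of an index is Weber's prevailing charge [13].
- Our potential for a walk and its maximum is in the spirit of Azéma and Yor [19].
- The hidden-jump lower bound adapts an argument of Garivier and Moulines [17].

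The main new step is Proposition 2, which bounds the unseen progress of an idle arm.

## 3 Problem Formulation

### 3.1 Online Model Selection

There are $K\ge2$ models, or arms, and $T\ge K$ rounds. In round $t$ the agent selects an arm $A_t$, observes its reward, and finetunes it. The other arms are *idle* and do not change. Let $n_i(t)$ be the number of pulls of arm $i$ in the first $t$ rounds.

### 3.2 Time-Increasing Bandits

The $n$-th pull of arm $i$ returns $X_{i,n}\in[0,1]$. These rewards are adapted to a filtration $(\mathcal F_{i,n})_{n\ge0}$ describing that model's training history. The $K$ filtrations are independent of each other and of the agent's randomization. Put

$$\mu_{i,n}=\mathbb E[X_{i,n}\mid\mathcal F_{i,n-1}],\qquad S_{i,n}=\sum_{k=1}^nX_{i,k}.$$

The curve $n\mapsto\mu_{i,n}$ may therefore be random. An instance is **$\eta$-increasing** if, almost surely,

$$\mu_{i,n}\ge\mu_{i,k}-\eta\qquad\text{for all } i \text{ and all } k\le n.$$

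Nondecreasing curves are the case $\eta=0$.

The current mean of arm $i$ in round $t$ is $\mu_i(t)=\mu_{i,n_i(t-1)+1}$. We study the regret

$$R(T)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_i\mu_i(t)-\mu_{A_t}(t).$$

For deterministic nondecreasing curves, the policy regret is

$$R^{\rm pol}(T)=\max_i\sum_{n=1}^T\mu_{i,n}-\sum_{t=1}^T\mu_{A_t}(t).$$

It is nonnegative for every action sequence [3].

The quantity $R(T)$ sums the instantaneous gaps used in the analysis of [1]. It differs from the regret formally defined there, which compares with a separate greedy run and is at most $\mathbb E R^{\rm pol}(T)$.

## 4 Proposed Method

### 4.1 HS-Greedy Algorithm

> **Algorithm 1: HS-Greedy**
>
> **Input:** a scale $B\ge3$.
>
> **Initialize:** draw independent $Z_i\sim\mathrm{Exp}(1)$ and set $b_i=B(1+Z_i)$ for each arm.
>
> **For** $t=1,\dots,T$, pull $A_t\in\arg\max_i I_i(n_i(t-1))$, where
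> $$I_i(n)=\frac{b_i+S_{i,n}}{n+1}.$$

The index averages the whole history, so it can lag far behind the current mean. The next two propositions show that this rarely matters for idle arms.

#### 4.1.1 Record Lows

Let $M_i(n)=\min_{0\le k\le n}I_i(k)$. We call $M_i(n-1)$ the *level* of the $n$-th pull of arm $i$. Write $u_t$ for the level of the pull made in round $t$.

**Proposition 1.** *Let $I_1,\dots,I_K$ be arbitrary index sequences, and suppose an arm with the largest current index is always pulled. Then $u_t$ is nonincreasing. Moreover, if $i\ne A_t$ and $n=n_i(t-1)$, then $I_i(n)\le u_t$, and $I_i(k)\ge u_t$ for every $k<n$.*

An idle arm thus sits at a record low of its index. The proof is in Appendix A.1.

#### 4.1.2 Hidden Progress

Define $f_{i,n}=\max_{k\le n}\mu_{i,k}-\eta$. This sequence is nondecreasing, and $f_{i,n}\le\mu_{i,n}\le f_{i,n}+\eta$. Let

$$\tau_i(u)=\min\{0\le n\le T: I_i(n)<u\},\qquad\min\emptyset=\infty.$$

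**Proposition 2.** *For the HS-Greedy index on an $\eta$-increasing instance, and every fixed $u\ge0$,*

$$\mathbb E\Big[(f_{i,\tau_i(u)+1}-u)_+\,\mathbf 1\{\tau_i(u)<\infty\}\Big]\le\frac2B\,\mathbb P(\tau_i(u)=\infty).$$

Intuitively, if an arm falls below level $u$ while its mean exceeds $u$, a slightly larger head start would probably have kept it above $u$ for good. The probability on the right lets us sum over arms without losing a factor of $K$. The proof is in Appendix A.2.

### 4.2 Regret Upper Bound of HS-Greedy

**Theorem 1.** *On every $\eta$-increasing instance, HS-Greedy satisfies*

$$\mathbb E R(T)\le\frac{17}2\Big(KB+\frac TB\Big)+4\eta T.$$

*With $B=\max\{3,\sqrt{T/K}\}$, which does not depend on $\eta$,*

$$\mathbb E R(T)\le17\sqrt{KT}+4\eta T.$$

*Remark.* Call the arm with the largest $M_i(T)$ the winner, and let $W$ be that value. The proof, in Appendix B, splits the regret into three parts: progress of the other arms above $W$, pulls made below $W$, and progress of the winner above $W$ while it is idle. The head starts pay for the second part. Proposition 2 is the key to the other two, because the probabilities of being the winner sum to one. We never need to count how often the best arm changes.

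## 5 Further Analysis

We examine four research questions theoretically, with proofs in Appendix C.

- **RQ1.** Can Theorem 1 be improved, at least when gaps are large?
- **RQ2.** Can the agent also compete with the best model in the long run?
- **RQ3.** On concave curves, does logarithmic regret need prediction or detection?
- **RQ4.** Does the direction of the trend matter?

### 5.1 Lower Bounds

In the *flat instance*, arm 1 always pays $1/2$ and all other arms pay $0$. A *jump instance* changes one of the zero arms so that it pays $1$ from its $\nu$-th pull onward. These instances are noiseless, and the best current arm always leads by $1/2$.

**Theorem 2.** *Fix any policy.*

*(a) Let $R_0$ be its expected regret on the flat instance, and let $N=\lfloor4R_0/(K-1)\rfloor+1$. On some jump instance, $\mathbb ER(T)\ge(T-N)/(4N)$.*

*(b) For $\eta\in[0,1]$, its worst-case expected regret over $\eta$-increasing instances is at least $\max\{\sqrt{KT}/12,\ \eta T/4\}$.*

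*Answer to RQ1.* The minimax regret is $\Theta(\sqrt{KT}+\eta T)$. Large gaps do not help: regret $O(K\log T)$ on the flat instance forces regret $\Omega(T/\log T)$ on some jump instance.

### 5.2 Long-Run Performance

**Theorem 3.** *Suppose the curves are deterministic and nondecreasing.*

*(a) If an arm maximizing $\sum_{n\le T}\mu_{i,n}$ has constant mean from some pull $\nu\le B/2$ onward, then HS-Greedy satisfies $\mathbb ER^{\rm pol}(T)\le3KB+T/B$.*

*(b) Let $\nu_0<T/4$ be a positive integer. Any policy with $\mathbb ER^{\rm pol}(T)\le T/8$ on all jump instances with $\nu\le\nu_0$ has $\mathbb ER(T)\ge(K-1)\nu_0/4$ on the flat instance.*

*Answer to RQ2.* A small $R(T)$ does not by itself ensure that a slow learner is discovered. To cover best models that converge within $\nu_0$ pulls, take $B=\max\{3,\sqrt{T/K},2\nu_0\}$. Both regrets are then $O(\sqrt{KT}+K\nu_0)$, and this joint guarantee is optimal by Theorems 2 and 3(b). The bound on $R(T)$ remains valid even if the guess $\nu_0$ is wrong.

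### 5.3 Concave Curves

Concave curves include those that grow linearly and level off without a jump. Consider ordinary UCB with the bonus of [1] at $\delta=1/T$:

$$I_i(0)=\infty,\qquad I_i(n)=\frac{S_{i,n}}n+16\sqrt{\frac{2\ln T}n}.$$

**Theorem 4.** *Suppose the curves are almost surely nondecreasing and concave. With probability at least $1-4K/T^3$, every round with $n=n_{A_t}(t-1)\ge1$ satisfies $\Delta_t\le17\sqrt{2\ln T/n}$. On this event,*

$$R(T)\le K+\min\Big\{\frac{1156K\ln T}{\Delta_{\min}},\ 34\sqrt{2KT\ln T}\Big\},$$

*where $\Delta_{\min}$ is the smallest positive $\Delta_t$ of the run, or $\infty$ if there is none.*

*Answer to RQ3.* Neither mechanism is needed for this criterion. Sample means give logarithmic regret on all nondecreasing concave curves, with dependence $1/\Delta_{\min}$ on the gap.

### 5.4 Decreasing Curves

**Theorem 5.** *For every policy there is a two-armed Bernoulli instance with deterministic nonincreasing curves on which $\mathbb ER(T)\ge T^{2/3}/128$.*

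*Answer to RQ4.* The direction matters. In this instance idle arms do not change and each curve has total variation at most one, so those two properties alone cannot explain Theorem 1.

## 6 Conclusion

Following the currently best model under finetuning has the same minimax order as a stationary bandit, and one random head start per model attains it. The general guarantee holds in expectation and uses bounded rewards and independent training histories. Models that share training updates are not covered, and we have not evaluated the method empirically.

# Appendix

## A Theoretical Analysis

### A.1 Proof for Record Lows

We prove Proposition 1 by induction. The case $t=1$ is immediate. Assume the claim at round $t$, and let $j=A_t$.

After round $t$, every past index $I_i(k)$ with $k<n_i(t)$ is at least $u_t$. For $i=j$ this is the definition of $u_t$, and for other arms it is the induction hypothesis.

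Let $z$ be the largest current index in round $t+1$. There are two cases.

- If $A_{t+1}=j$, then $u_{t+1}=\min\{u_t,z\}$. Every other arm has current index at most $u_t$ and at most $z$.
- If $A_{t+1}\ne j$, the chosen arm has current index $z\le u_t$ and past indices at least $u_t$. Hence $u_{t+1}=z$, which bounds all current indices.

In both cases $u_{t+1}\le u_t$, so all past indices are at least $u_{t+1}$. ∎

### A.2 Proof for Hidden Progress

We prove Proposition 2, dropping the subscript $i$ and writing $\tau=\tau(u)$. The left side vanishes for $u\ge1$, so assume $u<1$. Define

$$Y_n=(n+1)u-S_n,\qquad L_n=\max\{B,Y_0,\dots,Y_n\},$$

$$D_n=L_n-Y_n,\qquad\ell_n=L_n-L_{n-1}.$$

Then $L_0=B$, $D_n\ge0$, $0\le\ell_n\le1$, and

$$D_{n-1}+X_n-u=D_n-\ell_n,\qquad \ell_nD_n=0.\tag{1}$$

For $n\le T$, we have $\tau>n$ exactly when $b\ge L_n$. Given the arm's entire training history, this event has probability $p_n=e^{-(L_n-B)/B}$, and $p_0=1$. The conditional probability of $\tau=n$ is $a_n=p_{n-1}-p_n$, which satisfies

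$$Ba_n\le p_{n-1}\ell_n\le p_{n-1}.\tag{2}$$

Let $\lambda_n=8(f_n-u)_+\in[0,8]$. This sequence is nondecreasing, and $\lambda_n$ is $\mathcal F_{n-1}$-measurable. Either $\lambda_n=0$ or $\lambda_n\le8(\mu_n-u)$, so Hoeffding's lemma gives

$$\mathbb E[e^{-\lambda_n(X_n-u)}\mid\mathcal F_{n-1}]\le e^{-\lambda_n(\mu_n-u)+\lambda_n^2/8}\le1.$$

Since $\ell_nD_n=0$, we have $e^{-\lambda_n(D_n-\ell_n)}\ge e^{-\lambda_nD_n}+\lambda_n\ell_n$. Together with (1), this yields

$$\mathbb E[e^{-\lambda_nD_n}+\lambda_n\ell_n\mid\mathcal F_{n-1}]\le e^{-\lambda_nD_{n-1}}.\tag{3}$$

Consider the nonnegative potentials

$$\Phi_n=p_n(1-e^{-\lambda_{n+1}D_n}),\qquad\Psi_n=p_n\lambda_{n+1}.$$

Either $p_n=p_{n-1}$ or $D_n=0$. As $\lambda_{n+1}\ge\lambda_n$, it follows that $\Phi_n\ge p_{n-1}(1-e^{-\lambda_nD_n})$. By (3) and then (2),

$$\mathbb E[\Phi_n-\Phi_{n-1}]\ge\mathbb E[p_{n-1}\lambda_n\ell_n]\ge B\,\mathbb E[a_n\lambda_n].$$

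Using (2) again,

$$\Psi_n-\Psi_{n-1}=p_{n-1}(\lambda_{n+1}-\lambda_n)-a_n\lambda_{n+1}\ge Ba_n(\lambda_{n+1}-\lambda_n)-a_n\lambda_{n+1}.$$

Adding these inequalities and summing over $n$ gives

$$(B-1)\sum_{n=1}^T\mathbb E[a_n\lambda_{n+1}]\le\mathbb E[\Phi_T+\Psi_T]\le9\,\mathbb Ep_T=9\,\mathbb P(\tau=\infty).$$

The sum on the left equals $8\,\mathbb E[(f_{\tau+1}-u)_+\mathbf 1\{\tau<\infty\}]$. Finally, $9/(8(B-1))\le2/B$ for $B\ge3$. ∎

## B Proof for Regret Bound

We prove Theorem 1.

**Noise.** Put $\xi_{i,n}=S_{i,n}-\sum_{k\le n}\mu_{i,k}$. For $x>0$ and either sign, Hoeffding's lemma shows that $\exp(\pm8x\xi_{i,n}-8x^2n)$ is a supermartingale. Ville's maximal inequality gives, for $g\ge0$,

$$\mathbb P(\exists n:\ \pm\xi_{i,n}-xn>g)\le e^{-8xg}.\tag{4}$$

Set $\varepsilon=1/(2B)$ and $G_i=\max_{0\le n\le T}(|\xi_{i,n}|-\varepsilon n)\ge0$. Integrating (4) gives $\mathbb EG_i\le B/2$. Also $\mathbb Eb_i=2B$.

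**The winner.** The head starts are independent and have densities, so almost surely no two arms share an index value. Proposition 1 therefore gives

$$n_i(t-1)=\tau_i(u_t)\qquad\text{whenever }i\ne A_t.\tag{5}$$

Let $w_i=M_i(T)$, $W=\max_iw_i$ and $W_{-i}=\max_{j\ne i}w_j$. Let $i^*$ be the unique arm with $w_{i^*}=W$.

Every pull that is made has level at least $W$. This is clear for pulls of $i^*$. For other pulls, $u_t$ is at least the current index of $i^*$, which is at least $W$. Consequently, each $i\ne i^*$ has $n_i(T)\le\tau_i(W)<\infty$.

Write $f_i(t)=f_{i,n_i(t-1)+1}$ and

$$V=\sum_{i\ne i^*}(f_{i,\tau_i(W)+1}-W)_+.$$

By monotonicity, $f_i(t)\le W+V$ for all $t$ and all $i\ne i^*$. Also $\Delta_t\le\eta+\max_if_i(t)-f_{A_t}(t)$. Treating the cases $A_t=i^*$ and $A_t\ne i^*$ separately, we obtain

$$R(T)\le\eta T+\underbrace{TV}_{\rm(i)}+\underbrace{\sum_t(W-f_{A_t}(t))_+}_{\rm(ii)}+\underbrace{\sum_{t:A_t\ne i^*}(f_{i^*}(t)-W)_+}_{\rm(iii)}.\tag{6}$$

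**Lemma 1.** $\mathbb E[{\rm(i)}]\le2T/B$.

*Proof.* We have $i\ne i^*$ exactly when $\tau_i(W_{-i})<\infty$, and in that case $W=W_{-i}$. The variable $W_{-i}$ is independent of arm $i$ and its head start. Applying Proposition 2 conditionally on $W_{-i}$ gives

$$\mathbb EV\le\frac2B\sum_i\mathbb P(i^*=i)=\frac2B.\qquad∎$$

**Lemma 2.** $\mathbb E[{\rm(ii)}]\le\frac52KB+\frac T{2B}+\eta T$.

*Proof.* The pulls of arm $i$ that contribute to (ii) form an initial segment $1,\dots,n$, because $f_{i,k}$ is nondecreasing. If $n\ge1$, then $I_i(n-1)\ge W$, so

$$nW\le b_i+S_{i,n}\le b_i+G_i+(\eta+\varepsilon)n+\sum_{k\le n}f_{i,k}.$$

Summing over arms gives ${\rm(ii)}\le\sum_i(b_i+G_i)+(\eta+\varepsilon)T$. Now take expectations. ∎

**Lemma 3.** *For every arm $j$ and $1\le n\le T$,*

$$n\,(M_j(n-1)-w_j)\le b_j+2G_j+(\eta+2\varepsilon)n.$$

*Proof.* The claim is trivial if $w_j=M_j(n-1)$. Otherwise $w_j=I_j(n')$ for some $n'\ge n$.

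Let $H_k=\sum_{s=1}^k(f_{j,s}+\eta)$. Its summands are nonnegative and nondecreasing, so $H_k/(k+1)$ is nondecreasing. Moreover,

$$H_k-(\eta+\varepsilon)k-G_j\le S_{j,k}\le H_k+\varepsilon k+G_j.$$

Hence

$$M_j(n-1)\le I_j(n-1)\le\frac{H_{n-1}}n+\varepsilon+\frac{b_j+G_j}n,$$

$$I_j(n')\ge\frac{H_{n-1}}n-\eta-\varepsilon-\frac{G_j}n.$$

Subtracting proves the claim. ∎

**Lemma 4.** $\mathbb E[{\rm(iii)}]\le6KB+6T/B+2\eta T$.

*Proof.* Let $t_1<\dots<t_N$ be the rounds with $A_t\ne i^*$. If there are none, (iii) is zero. Put $v_m=u_{t_m}$ and $y_m=f_{i^*}(t_m)$. Then $y_m$ is nondecreasing, while $v_m$ is nonincreasing and at least $W$. With $q=\lfloor N/2\rfloor+1$,

$${\rm(iii)}\le2\sum_{m=q}^N(y_m-W)_+\le2\sum_{m=1}^N(y_m-v_m)_+\;+\;2q(v_q-W).\tag{7}$$

*First term.* For each $i$, let $v_{i,1}\ge\dots\ge v_{i,T}$ be the $T$ largest members, with multiplicity, of

$$\{M_j(n):\ j\ne i,\ 0\le n<T\}.$$

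These values are independent of arm $i$ and its head start. They are all at least $W_{-i}$, since an arm attaining $W_{-i}$ alone contributes $T$ values that large.

By Proposition 1, levels are played in nonincreasing order, and every pull not made before round $t$ has level at most $u_t$. Therefore $v_m=v_{i^*,m}$. By (5),

$$\sum_{m=1}^N(y_m-v_m)_+\le\sum_{i=1}^K\sum_{m=1}^T\big(f_{i,\tau_i(v_{i,m})+1}-v_{i,m}\big)_+\mathbf 1\{\tau_i(v_{i,m})<\infty\}.$$

If $\tau_i(v_{i,m})=\infty$, then $w_i\ge W_{-i}$, so $i^*=i$. Applying Proposition 2 conditionally on $v_{i,m}$ bounds the expectation of the right side by

$$\frac2B\sum_{m=1}^T\sum_i\mathbb P(i^*=i)=\frac{2T}B.$$

*Second term.* Let $q_j$ count the pulls of arm $j$ in rounds $t_1,\dots,t_q$. If $q_j\ge1$, then $M_j(q_j-1)\ge v_q$. Since $w_j\le W$ and $\sum_jq_j=q\le T$, Lemma 3 gives

$$q(v_q-W)\le\sum_j(b_j+2G_j)+(\eta+2\varepsilon)T.$$

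The right side has expectation at most $3KB+T/B+\eta T$. Substituting both bounds into (7) proves the lemma. ∎

Combining (6) with Lemmas 1, 2 and 4 gives the first bound of Theorem 1. If $T\ge9K$, the choice $B=\sqrt{T/K}$ gives the second. If $T<9K$, then $R(T)\le T\le3\sqrt{KT}$. ∎

## C Proofs for Further Analysis

### C.1 Proof of Theorem 2

**(a)** Assume $N<T$, since otherwise there is nothing to prove. On the flat instance, some arm $i\ne1$ has

$$\mathbb En_i(T)\le\frac{2R_0}{K-1}<\frac N2.$$

By Markov's inequality, the event $F=\{n_i(T)<N\}$ has probability at least $1/2$.

Let $C_\nu$ count the rounds with $A_t\ne i$ and $n_i(t-1)=\nu-1$. On $F$ we have $\sum_{\nu\le N}C_\nu\ge T-N$. Hence $\mathbb EC_\nu\ge(T-N)/(2N)$ for some $\nu\le N$.

Now let arm $i$ jump at pull $\nu$, and give the policy the same random seed. The two runs agree until the reward of that pull is observed, so $C_\nu$ is unchanged. In the jump instance, each round counted by $C_\nu$ costs at least $1/2$.

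**(b)** Let $R^*$ be the policy's worst-case expected regret. By (a),

$$(4R^*+1)\Big(\frac{4R^*}{K-1}+1\Big)\ge T.$$

The first round alone gives $R^*\ge1/2$: let the least likely arm pay $1$ and the others pay $0$. Thus $4R^*+1\le6R^*$, and

$$R^*\ge\min\Big\{\frac T{12},\sqrt{\frac{(K-1)T}{48}}\Big\}\ge\frac{\sqrt{KT}}{12}.$$

For the other term, draw all $\mu_{i,n}$ in advance, independently and uniformly from $\{0,\eta\}$, and set $X_{i,n}=\mu_{i,n}$. Every realization is $\eta$-increasing. The current means are independent of the observed history, so $\mathbb E\Delta_t\ge\eta/4$ in every round. ∎

### C.2 Proof of Theorem 3

**(a)** Let $j$ be the stated arm and $c$ its stable value. Using part (ii) of (6) with $\eta=0$,

$$R^{\rm pol}(T)\le\sum_t(c-\mu_{A_t}(t))\le T(c-W)_++{\rm(ii)}.$$

Since $\sum_{k\le n}\mu_{j,k}\ge c(n+1)-\nu$, we have

$$b_j+S_{j,n}\ge c(n+1)+B/2+\xi_{j,n}.$$

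If $W<c-x$ for some $x>0$, then $w_j<c-x$, so $-\xi_{j,n}-xn>B/2$ for some $n$. By (4), this has probability at most $e^{-4Bx}$. Integrating gives $\mathbb E(c-W)_+\le1/(4B)$, and Lemma 2 completes the bound.

**(b)** Take $N$, $i$ and $F$ from C.1, and suppose $N\le\nu_0$. Let arm $i$ jump at pull $N$. By the same coupling, $F$ still has probability at least $1/2$.

On $F$ the policy earns at most $T/2$, whereas arm $i$ alone earns $T-N+1$. Policy regret is always nonnegative, so

$$\mathbb ER^{\rm pol}(T)\ge T/4-N/2>T/8,$$

a contradiction. Hence $N>\nu_0$, which gives $R_0\ge(K-1)\nu_0/4$. ∎

### C.3 Proof of Theorem 4

Put $\Lambda=2\ln T>1$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-4K/T^3$,

$$\Big|\sum_{k=n-m+1}^n(X_{i,k}-\mu_{i,k})\Big|\le\sqrt{m\Lambda}$$

holds for all $i$, all $1\le n\le T$ and both $m\in\{n,\lceil n/4\rceil\}$. We work on this event.

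**An idle arm's index bounds its current mean.** Consider an idle arm with $n$ pulls and index $u=I(n)$. We show that $\mu_{n+1}\le u$. If $n\le256\Lambda$, then $u\ge1$ and we are done.

Otherwise let $m=\lceil n/4\rceil$ and $\rho=\sqrt{\Lambda/n}$. Proposition 1 gives $I(n-m)\ge u$, and therefore

$$\frac{S_n-S_{n-m}}m\le u-\frac{16\sqrt\Lambda}{\sqrt n+\sqrt{n-m}}\le u-8\rho.$$

Let $\alpha$ be the average of the last $m$ means and $\beta$ the average of all $n$ means. Concentration gives $\alpha\le u-6\rho$ and $\beta\ge u-17\rho$.

By concavity, $(\mu_{n+1}-\mu_{n+1-k})/k$ is nondecreasing in $k$. Comparing its averages with weights $k$, over $k\le m$ and over $k\le n$, gives

$$\mu_{n+1}-\alpha\le\frac{m+1}{n+1}(\mu_{n+1}-\beta)\le\frac13(\mu_{n+1}-\beta).$$

The last step uses $n>256$ and $\mu_{n+1}\ge\beta$. Hence $2\mu_{n+1}\le3\alpha-\beta\le2u$.

**Summing the regret.** Suppose $\Delta_t>0$ and $n=n_{A_t}(t-1)\ge1$. A best current arm is then idle, so

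$$\max_i\mu_i(t)\le I_{A_t}(n)\le\mu_{A_t}(t)+17\sqrt{\Lambda/n}.$$

The second inequality uses concentration and monotonicity. This proves the per-round bound.

First pulls cost at most $K$ in total. Any later pull with positive regret has $n\le289\Lambda/\Delta_{\min}^2$. Summing with $\sum_{n\le x}n^{-1/2}\le2\sqrt x$ gives the logarithmic bound. The same sum, with $\sum_i\sqrt{n_i(T)}\le\sqrt{KT}$, gives the other bound. ∎

### C.4 Proof of Theorem 5

Let $J=\lfloor T^{1/3}\rfloor$, $m=\lfloor T/(2J)\rfloor\ge1$ and $h=T^{-1/3}/8$. Then $T/4\le Jm\le T/2$. Split the first $Jm$ pulls of each arm into $J$ consecutive blocks of length $m$.

Draw $\theta_1,\dots,\theta_J$ independently and uniformly from $\{1,2\}$. For $n$ in block $k$, set

$$\mu_{i,n}=\tfrac34-hk+h\,\mathbf 1\{i=\theta_k\},$$

and set $\mu_{i,n}=\frac34-hJ$ for $n>Jm$. Both curves are nonincreasing and lie in $[5/8,3/4]$. Given $\theta$, the rewards are independent Bernoulli variables with these means.

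For each $n\le Jm$, some arm receives an $n$-th pull. Let $e_n$ be the first arm to do so. In that round the other arm has had fewer than $n$ pulls, so its current mean is at least its $n$-th mean. If $n$ lies in block $k$ and $e_n\ne\theta_k$, the round therefore costs at least $h$. Different values of $n$ correspond to different rounds.

Flipping $\theta_k$ changes the laws of only $2m$ entries of the reward table. Since $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, the divergence between the two tables is at most

$$\frac{32}3mh^2\le\frac{T^{1/3}}{12J}\le\frac16.$$

By Pinsker's inequality, their total variation distance is below $1/2$. Thus $\mathbb P(e_n\ne\theta_k)\ge1/4$ for every $n$ in block $k$. The expected regret, averaged over $\theta$, is at least $Jmh/4\ge T^{2/3}/128$, and some fixed $\theta$ attains this bound. ∎
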